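# How far the stable manifold iteration extends in negative time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration of Sakamoto and van der Schaft computes trajectories on the stable manifold of a Hamilton-Jacobi equation from points of a small sphere of radius $\rho$. Chen and Zhu estimated its convergence for positive time. We study how far the convergence extends to negative time. Let the closed-loop matrix be diagonalizable, with slowest and fastest decay rates $b$ and $\beta$. The iteration always recovers the manifold over a ball with radius of order $1$, $(\log\frac1\rho)^{-1/2}$ or $\rho^{1-2b/\beta}$, according as $\beta<2b$, $\beta=2b$ or $\beta>2b$. The last two orders are optimal for polynomial systems with a nondegenerate leading term and a quadratic coupling of the slowest modes to a fastest one, resonant if $\beta=2b$. In these systems the iterates grow doubly exponentially along trajectories that stay arbitrarily close to the equilibrium. For a uniformly convex planar control problem we find the exact asymptotic constant.

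## 1. Introduction

The stabilizing solution of a stationary Hamilton-Jacobi equation generates the stable manifold of the associated Hamiltonian system. Sakamoto and van der Schaft [12] compute this manifold by an iteration of Lyapunov-Perron type. It starts from a small vector $\xi$ and converges for $t\ge0$. To obtain a feedback on a useful domain, the iterates are then evaluated at negative times [11, 12].

Chen and Zhu [5, Theorem 3.1] gave an explicit radius of convergence and an error bound for $t\ge0$. They pointed out that the iterates can diverge for $t<0$, illustrated this numerically, and used a symplectic integrator there instead. Backward integration is also used in [4] and, with shooting, in [8]. Hamaguchi et al. [6] modified the iteration to enlarge its radius of convergence. For initial value problems, the limited interval of convergence of Picard iteration can be bypassed by restarting [9]. To our knowledge, no earlier result determines how much of the stable manifold the iteration recovers in negative time.

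In this note we determine the order of that region for a class of systems, and so show how far the theorem of [5] can be extended in time. Suppose that the closed-loop matrix is diagonalizable, and let $b$ and $\beta$ be its slowest and fastest decay rates. Let $r_{\rm it}(\rho)$ be the radius of the ball over which the iteration, started on the sphere $|\xi|=\rho$, recovers the local stable manifold (Definition 2.1). Put
$$
\phi(\rho)=\begin{cases}1,&\beta<2b,\\ (\log\frac1\rho)^{-1/2},&\beta=2b,\\ \rho^{\,1-2b/\beta},&\beta>2b.\end{cases}\tag{1.1}
$$
We prove that $r_{\rm it}(\rho)\ge c\phi(\rho)$ for every smooth system (Theorem 3.1). For $\beta\ge2b$ we prove that $r_{\rm it}(\rho)\le C\phi(\rho)$ for polynomial systems satisfying a coupling condition and a condition on the leading term (Theorem 4.1). Every polynomial control problem with controllable linearization and $\beta>2b$ satisfies both after two arbitrarily small terms, one of higher degree, are added to its state cost (Section 4.2). For such problems, shrinking the sphere shrinks the recovered region to a point. Backward integration suffers no such loss.

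The threshold has a simple origin. Along a slow trajectory, the fast component of $\xi$ has size $\rho^2$. This is the usual quadratic term of a slow invariant manifold, cf. [3]. The initial iterate amplifies it by $e^{\beta|t|}$, whereas the exact trajectory grows only like $\rho e^{b|t|}$. The main work is to show that later iterates never repair this error. We use Markov's inequality for analytic functions of controlled growth, a standard device (cf. [10]), together with a flat output of the linearized control system.

Section 2 recalls the iteration. Sections 3 and 4 treat convergence and divergence. Section 5 gives an example with an exact constant. The longer proofs are in the Appendix.

## 2. The Hamilton-Jacobi equation and the iteration

Consider
$$
H(\bar x,p)=p^Tf(\bar x)-\tfrac12p^TR(\bar x)p+q(\bar x)=0,\qquad p=\nabla V,\tag{2.1}
$$
with smooth data on $\mathbb R^d$, where $f(\bar x)=A\bar x+O(|\bar x|^2)$ and $q(\bar x)=\frac12\bar x^TQ\bar x+O(|\bar x|^3)$. Write $R_0=R(0)$. Suppose that $PA+A^TP-PR_0P+Q=0$ has a stabilizing solution $P$. Put $B=A-R_0P$, and let $S$ solve $BS+SB^T=R_0$.

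As in [5, 12], the substitution $\bar x=x+Sy$, $p=Px+(I+PS)y$ turns the Hamiltonian system of (2.1) into
$$
\dot z=\mathcal Az+n(z),\qquad z=(x,y),\quad \mathcal A=\operatorname{diag}(B,-B^T),\quad n=(n_s,n_u).\tag{2.2}
$$
Adding a term $q_1=O(|\bar x|^3)$ to $q$ adds $(S\nabla q_1,-\nabla q_1)$ to $n$. We use Euclidean norms for $x$ and $y$, and set $|z|=|x|+|y|$. Until Section 4.2, system (2.2) need not come from (2.1).

**Assumption 1:** $B$ is diagonalizable over $\mathbb C$, and the largest and smallest real parts of its eigenvalues are $-b<0$ and $-\beta$. Hence, for some $a\ge1$,
$$\|e^{Bt}\|\le a\,w(t)\quad(t\in\mathbb R),\qquad w(t):=\max\{e^{-bt},e^{-\beta t}\}.$$

**Assumption 2:** $n$ is smooth, $n(0)=0$ and $Dn(0)=0$. Hence, for some $M>0$,
$$|n(z)-n(z')|\le M\max\{|z|,|z'|\}\,|z-z'|\qquad(|z|,|z'|\le1).$$

The iteration of [12] is
$$
z_0(t)=(e^{Bt}\xi,0),\qquad z_{k+1}=z_0+\mathcal Kn(z_k),\qquad t\in\mathbb R,\tag{2.3}
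$$
where
$$
\mathcal KG(t)=\Big(\int_0^te^{B(t-s)}G_s(s)\,ds,\ -\int_t^\infty e^{B^T(s-t)}G_u(s)\,ds\Big).
$$
In particular,
$$
\dot z_0=\mathcal Az_0,\qquad \dot z_{k+1}=\mathcal Az_{k+1}+n(z_k).\tag{2.4}
$$

For $T\ge0$ put $w_T=e^{-\beta T}w$ and $\|e\|_T=\sup_{t\ge-T}|e(t)|/w_T(t)$. Note that
$$e^{-\beta(t+T)}\le w_T(t)\le e^{-b(t+T)}\qquad(t\ge-T).$$
Set $\varepsilon_0=\min\{\frac12,\frac b{4aM}\}$.

**Lemma 2.1.** *We have $\|\mathcal KG\|_T\le a\int_{-T}^\infty|G|/w_T\,dt$. If $|\zeta(t)|\le\varepsilon_0e^{-b(t+T)}$ for $t\ge -T$ and $\|e\|_T,\|e'\|_T\le\varepsilon_0$, then*
$$
\|\mathcal K[n(\zeta+e)-n(\zeta+e')]\|_T\le\tfrac12\|e-e'\|_T.
$$

*Proof.* For $s$ between $0$ and $t$ we have $w(t-s)w(s)=w(t)$. For $s\ge t$ we have $w(s-t)w(s)\le w(t)$. This gives the first bound. It then gives the second with the factor $2aM\varepsilon_0/b\le\frac12$. ∎

The case $T=0$, $\zeta=0$ yields the known local result [5, 12]. For $|\xi|\le\varepsilon_0/(2a)$, the iterates converge on $t\ge0$ to a solution $z(t,\xi)=(x(t,\xi),y(t,\xi))$ that is Lipschitz in $\xi$, and
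$$
|z_k(t)|,\ |z(t,\xi)|\le2a|\xi|e^{-bt}\qquad(t\ge0).\tag{2.5}
$$
This is the only solution with $x(0)=\xi$ and $|z(t)|\le\varepsilon_0e^{-bt}$.

Put $r_0=\varepsilon_0/(4a^2)$. By a *pair* we mean $(X,T)$ with $|X|\le r_0$ and $T\ge0$. Its *starting point* is $\xi=x(T,X)$, and its *exact trajectory* is $z^*(t)=z(t+T,X)$, $t\ge-T$. Thus $z^*$ passes over $X$ at time $-T$ and over $\xi$ at time $0$. It satisfies $z^*=z_0+\mathcal Kn(z^*)$.

**Definition 2.1.** A pair is *reached* if the iterates (2.3) from its starting point converge to $z^*$ uniformly on $[-T,\infty)$. We let $r_{\rm it}(\rho)$ be the supremum of those $r\le r_0$ for which every pair with $|X|\le r$ and $|\xi|=\rho$ is reached.

**Remark 2.1.** The method of [5] solves (2.2) backward from $z_k(0)$. With exact integration, these solutions converge to $z^*$ on $[-T,0]$ for every pair, by continuous dependence. The corresponding radius is therefore $r_0$, independently of $\rho$.

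Below, $c$ and $C$ denote positive constants that depend only on the system, unless stated otherwise.

## 3. Extension by iteration: convergence

Define
$$
\theta(T)=\int_{-T}^\infty\frac{e^{-2b(t+T)}}{w_T(t)}\,dt=\int_0^Te^{(\beta-2b)s}ds+\frac{e^{(\beta-2b)T}}b,
$$
and put $\delta(X,T)=4a^3M|X|^2\theta(T)$. The function $\theta$ is nondecreasing. In the three cases of (1.1), it is comparable to $1$, $1+T$ and $e^{(\beta-2b)T}$ respectively.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. If $\delta(X,T)\le\varepsilon_0$, then*
$$
|z_k(t)-z^*(t)|\le2^{-k}\delta(X,T)\,w_T(t)\qquad(t\ge-T,\ k\ge0).
$$
*Consequently, $r_{\rm it}(\rho)\ge c\phi(\rho)$ for $0<\rho\le r_0$.*

*Proof.* By (2.5) and Lemma 2.1, every pair satisfies
$$
\|z_0-z^*\|_T=\|\mathcal Kn(z^*)\|_T\le\delta(X,T).\tag{3.1}
$$
Since $z_{k+1}-z^*=\mathcal K[n(z_k)-n(z^*)]$, Lemma 2.1 with $\zeta=z^*$ gives
$$
\|z_{k+1}-z^*\|_T\le\tfrac12\|z_k-z^*\|_T\quad\text{whenever }\|z_k-z^*\|_T\le\varepsilon_0.\tag{3.2}
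$$
This proves the error bound.

If $|\xi|=\rho$, then $e^{bT}\le2a|X|/\rho$ by (2.5). In the three cases, $\delta(X,T)$ is therefore at most
$$
C|X|^2,\qquad C|X|^2\log\tfrac1\rho,\qquad C|X|^{\beta/b}\rho^{2-\beta/b}.
$$
Each of these is at most $\varepsilon_0$ when $|X|\le c\phi(\rho)$. ∎

Even when $\delta(X,T)$ is large, the iterates are bounded a short time after $-T$.

**Lemma 3.1.** *Let $|X|$ be sufficiently small, $T\ge1$, $\eta\ge2$ and $|X|^2\theta(T)\le\eta$. There is $L$ with $1\le L\le\min\{T,C\log\eta\}$ such that the pair $(X',T')=(x(L,X),T-L)$ satisfies $\delta(X',T')\le\varepsilon_0/3$. In particular, $|z_k(-T+L)|\le1$ for all $k$.*

*Proof.* We have $|X'|\le2a|X|e^{-bL}$, so $\delta(X',T')\le C'\eta e^{-2bL}$. Take $L=C\log\eta$, with $C$ large, if this is at most $T$. Otherwise take $L=T$. Then $\delta(X',0)\le C'|X|^2$, which is small. The two pairs have the same starting point, so Theorem 3.1 gives the last assertion. ∎

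## 4. Extension by iteration: divergence

In this section $\beta\ge2b$.

### 4.1. General systems

**Assumption 3 (coupling):** $B$ has eigenvectors $v_1,v_2$, possibly equal, with eigenvalues $\lambda_1,\lambda_2$ of real part $-b$. It has a left eigenvector $\ell$, with eigenvalue $\mu$ of real part $-\beta$, such that
$$\ell\,D_x^2n_s(0)[v_1,v_2]\ne0.$$
If $\beta=2b$, we also require $\mu=\lambda_1+\lambda_2$.

**Assumption 4 (leading term):** For some $m\ge2$,
$$n(z)=E\,F(\Gamma z)+\tilde n(z).$$
Here $E$ and $\Gamma$ are real matrices, and $\tilde n$ is a polynomial map of degree less than $m$. The map $F$ is a homogeneous polynomial map of degree $m$ with no nonzero real zero. The matrix
$$
\Sigma(s)=\begin{bmatrix}sI-\mathcal A&-E\\ \Gamma&0\end{bmatrix}
$$
has full column rank for every $s\in\mathbb C$.

For instance, Assumption 4 holds with $E=\Gamma=I$ whenever $n$ is a polynomial whose top-degree part has no nonzero real zero.

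**Theorem 4.1.** *Let Assumptions 1–4 hold, with $\beta\ge2b$. For all sufficiently small $\rho$,*
$$c\phi(\rho)\le r_{\rm it}(\rho)\le C\phi(\rho).$$
*More precisely, there is a pair with $|\xi|=\rho$ and $|X|\le C\phi(\rho)$ such that*
$$\max_{-T\le t\le-T+1}|z_k(t)|\ge2^{m^k}-1\qquad(k\ge0).$$

The proof uses two lemmas. We write $\|\cdot\|_{\mathcal I}$ for the maximum norm on an interval $\mathcal I$. The first lemma is proved in Appendix A.1.

**Lemma 4.1.** *Under Assumption 4 there is $K$ with the following property. Let $(z_k)$ be any sequence satisfying (2.4), with $|z_k(t_0)|\le1$ for all $k$. Let $L\ge1$, and let $\mathcal I\subset[t_0-L,t_0+L]$ have length one. If $\|z_0\|_{\mathcal I}\ge(2L)^K$, then*
$$1+\|z_k\|_{\mathcal I}\ge\|z_0\|_{\mathcal I}^{\,m^k/2}\qquad(k\ge0).$$

Let $\mathcal E$ be the real invariant subspace of $B$ belonging to the eigenvalues with real part $-b$.

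**Lemma 4.2.** *Under Assumptions 1–3 there is a unit vector $v\in\mathcal E$ with the following property. For small $r>0$ and $T\ge0$, put $X=re^{-bT}e^{-BT}v$. Then $|X|\le Cr$, and the starting point of $(X,T)$ is*
$$\xi=re^{-bT}\big(v+O(r)\big).$$
*Moreover, $|z_0(-T)|\ge c\,r^2\theta(T)$ for $T\ge T_1$, where $T_1$ is independent of $r$.*

*Proof.* The group $e^{bt}e^{Bt}$ is bounded on $\mathcal E$, so $|X|\le Cr$ for every unit $v\in\mathcal E$. By (3.1) with $T=0$,
$$
z(s,X)=(e^{Bs}X,0)+O(|X|^2e^{-bs})\qquad(s\ge0).\tag{4.1}
$$
This gives the formula for $\xi$.

Put $n_2(x)=\frac12D_x^2n_s(0)[x,x]$. By (4.1),
$$n_s(z(s,X))=n_2(e^{Bs}X)+O(r^3e^{-2bs}).$$
Since $\ell X=0$, variation of constants gives
$$
\ell e^{-BT}\xi=\int_0^Te^{-\mu s}\ell\,n_s(z(s,X))\,ds=r^2e^{-(2b+\mu)T}J(T,v)+O(r^3\theta(T)),\tag{4.2}
$$
where $J(T,v)=\int_0^Te^{\mu u}\ell\,n_2(e^{-Bu}v)\,du$.

Expand $v=\sum\gamma_i\hat v_i$ in an eigenbasis of $\mathcal E\otimes\mathbb C$, with eigenvalues $\hat\lambda_i$. Put $N_{ij}=\frac12\ell D_x^2n_s(0)[\hat v_i,\hat v_j]$. As $T\to\infty$,
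$$
J(T,v)\to\sum_{i,j}\frac{N_{ij}\gamma_i\gamma_j}{\hat\lambda_i+\hat\lambda_j-\mu}\quad(\beta>2b),\qquad
\frac{J(T,v)}T\to\sum_{\hat\lambda_i+\hat\lambda_j=\mu}N_{ij}\gamma_i\gamma_j\quad(\beta=2b).
$$
By Assumption 3, the limit is a nonzero quadratic form on $\mathcal E\otimes\mathbb C$. It therefore does not vanish at some unit $v\in\mathcal E$. For this $v$ and large $T$, the first term on the right of (4.2) has modulus at least $cr^2\theta(T)$. It dominates the second term when $r$ is small. ∎

*Proof of Theorem 4.1.* The lower bound is Theorem 3.1. For the upper bound, fix a large $\kappa$, let $\rho$ be small, and put $r=\kappa\phi(\rho)$.

In Lemma 4.2, $|\xi|$ depends continuously on $T$. It equals $r>\rho$ at $T=0$ and tends to zero as $T\to\infty$. Choose $T$ with $|\xi|=\rho$. Then $e^{bT}=(1+O(r))\,r/\rho$. Hence $T\to\infty$ as $\rho\to0$, and $\eta:=r^2\theta(T)$ satisfies
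$$
c\kappa^{\beta/b}\le\eta\le C\kappa^{\beta/b}\tag{4.3}
$$
for small $\rho$, with $c,C$ independent of $\kappa$.

Let $\mathcal I=[-T,-T+1]$. Lemma 4.2 gives $\|z_0\|_{\mathcal I}\ge c\eta$. Lemma 3.1 gives $L\le C\log\eta$ with $|z_k(-T+L)|\le1$ for all $k$. If $\kappa$ is large, then $c\eta\ge\max\{4,(2L)^K\}$. Lemma 4.1 completes the proof. ∎

**Remark 4.1.** Suppose that $-b$ is the only eigenvalue with real part $-b$. Then $X=rv$ does not depend on $T$, and the proof applies to every $T$ with $|x(T,X)|\le\rho$. So this point of the manifold cannot be reached from any starting point in the ball $|\xi|\le\rho$.

**Remark 4.2.** Some growth condition is necessary in Theorem 4.1. If $n$ is globally Lipschitz, the usual Picard argument gives convergence on every interval $[-T,0]$.

### 4.2. Control problems

Let $H$ in (2.1) be a polynomial. Suppose that $R_0=gg^T$, where $g$ has full column rank and $(A,g)$ is controllable. There is a real matrix $\Gamma_0$ for which
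$$
\Sigma_0(s)=\begin{bmatrix}sI-A&-g\\ \Gamma_0&0\end{bmatrix}
$$
is square and invertible for all $s\in\mathbb C$. Indeed, in the Brunovský normal form [2], let $\Gamma_0\bar x$ consist of the last state of each chain of integrators. This is a flat output. If $R_0>0$, one can take $\Gamma_0=I$.

Assumption 3 is generic here. Adding a cubic form $q_3$ to $q$ changes $\ell D_x^2n_s(0)[v_1,v_2]$ by $D^3q_3[S\ell^T,v_1,v_2]$. The matrix $S=-\int_0^\infty e^{Bt}R_0e^{B^Tt}dt$ is invertible by controllability. So the change is nonzero for $q_3=(e^T\bar x)^3$ with generic real $e$. For $\beta>2b$, Assumption 3 thus holds whenever the cubic part of $q$ lies outside a proper affine subspace.

Fix $m\ge3$ and a form $W$ of degree $m+1$ whose gradient has no nonzero real zero. For odd $m$, one example is $W(\sigma)=|\sigma|^{m+1}$. Let $r^\tau_{\rm it}$ be the radius for the problem with state cost $q(\bar x)+\tau W(\Gamma_0\bar x)$.

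**Theorem 4.2.** *In this setting, let Assumptions 1–3 hold for $H$, with $\beta\ge2b$.*

*(i) Suppose that $\deg H\le m$. For every $\tau\ne0$ there are $c,C>0$ such that $c\phi(\rho)\le r^\tau_{\rm it}(\rho)\le C\phi(\rho)$ for all small $\rho$.*

*(ii) Suppose that $\deg H\le m+1$. For all $\tau_0,\epsilon>0$ there are $c,C>0$ such that, for each small $\rho$, the same bounds hold for all $\tau\in[-\tau_0,\tau_0]$ outside a set of measure at most $\epsilon$. The set may depend on $\rho$.*

Part (ii) imposes no structure on the top-degree terms of $H$. It is proved in Appendix A.2.

*Proof of (i).* The added term does not affect Assumptions 1 and 3. We check Assumption 4 in the coordinates $(\bar x,p)$, with
$$\Gamma(\bar x,p)=\Gamma_0\bar x,\qquad E\nu=(0,-\Gamma_0^T\nu),\qquad F=\tau\nabla W.$$
A vector $(\bar x,p,\nu)$ in the kernel of $\Sigma(s)$ satisfies
$$
(sI-A)\bar x+gg^Tp=0,\qquad (sI+A^T)p+Q\bar x+\Gamma_0^T\nu=0,\qquad\Gamma_0\bar x=0.
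$$
The first and third equations say that $\Sigma_0(s)(\bar x,-g^Tp)=0$. Hence $\bar x=0$ and $g^Tp=0$. The second equation then gives $\Sigma_0(-s)^T(-p,\nu)=0$, so $p=0$ and $\nu=0$. Theorem 4.1 applies. ∎

## 5. Example

Let $\beta>2$ and $\Delta=\operatorname{diag}(1,\beta)$. Consider $\dot{\bar x}=u$ in $\mathbb R^2$, with cost
$$
\int_0^\infty\Big(\tfrac12|u|^2+\tfrac12|\Delta\bar x|^2+U(\bar x)\Big)dt,\qquad U(\bar x)=\tfrac12\bar x_1^2\bar x_2+\tfrac14|\bar x|^4.\tag{5.1}
$$
The Hessian of the state cost is at least $(1-\sqrt2|\bar x|+|\bar x|^2)I\ge\frac12I$. So the problem is uniformly convex. Here
$$P=\Delta,\qquad B=-\Delta,\qquad S=-\tfrac12\Delta^{-1},\qquad n=\big(S\nabla U(\bar x),-\nabla U(\bar x)\big).$$
Thus $a=b=1$, and $M$ can be chosen independently of $\beta$.

**Theorem 5.1.** *For problem (5.1) the following hold.*

*(i) For each $\beta>2$,*
$$
\lim_{\rho\to0}\frac{r_{\rm it}(\rho)}{\rho^{1-2/\beta}}=\big(4\beta^2(\beta-2)\,\Pi\big)^{1/\beta},\qquad \Pi=\prod_{j\ge1}(9^j-1)^{3^{-j}}\approx4.99.
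$$

*(ii) There are absolute constants $\rho_1,C>0$ with the following property. If $\rho\le\rho_1$, $\beta\ge3$ and $\epsilon:=C\beta^{-1}\log(\beta/\rho)\le1$, then $r_{\rm it}(\rho)\le(1+\epsilon)\rho$.*

The proof is in Appendix A.3.

**Remark 5.1.** The radius in [5, Theorem 3.1] depends only on $a$, $b$ and the local Lipschitz bounds of $n$. Part (ii) keeps these data and $\rho$ fixed while $\beta\to\infty$. Under bounds on these data alone, negative time therefore cannot enlarge a small starting ball by any fixed factor greater than one.

## 6. Conclusion

For diagonalizable closed-loop matrices, the convergence in [5] extends in negative time to a ball with radius of order $\phi(\rho)$. For the polynomial systems of Section 4 it extends no further. For those systems, replacing the iteration by backward integration recovers a fixed neighborhood that the iteration from small spheres cannot reach.

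Our divergence results concern the unmodified iteration (2.3) and polynomial nonlinearities. They do not cover the variant in [6]. They also do not cover the exponential example of [5], where $b=\beta$ and Theorem 3.1 gives a radius independent of $\rho$.

## Appendix

### A.1. Proof of Lemma 4.1

**Step 1: derivatives of the iterates.** Suppose only that $n$ is a polynomial with $|n(z)|\le M_1(1+|z|)^m$ on $\mathbb C^{2d}$. Let $z_k,t_0,L,\mathcal I$ be as in the lemma, and put $\Lambda=L(1+\|B\|)$. Let $\psi_k$ be the image of $z_k$ under a fixed linear map. We claim that
$$
\|\psi_k^{(j)}\|_{\mathcal I}\le C_j(\Lambda m^k)^{2j}\big(1+\|\psi_k\|_{\mathcal I}\big),\tag{A.1}
$$
where $C_j$ depends only on $j$, $m$, $M_1$ and the norm of the map.

By (2.4), each $z_k$ is entire. Let $A_k=1+\max|z_k(t)|$, the maximum being taken over the complex disc $|t-t_0|\le3L$. Variation of constants gives $A_0\le e^{C\Lambda}$ and $A_{k+1}\le e^{C\Lambda}A_k^m$. Hence $\log A_k\le C\Lambda m^k$.

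The disc of radius $2$ about the midpoint of $\mathcal I$ lies in the disc above. By Cauchy's estimates, a Taylor polynomial $P_k$ of degree $N_k\le C\Lambda m^k$ approximates $\psi_k$ within $1$ on the concentric disc of radius $1$. The $j$th derivative of the remainder is at most $2^jj!$ on $\mathcal I$. Markov's inequality [1] states that $\|P'\|_{\mathcal I}\le2N^2\|P\|_{\mathcal I}$ for polynomials of degree at most $N$. Applying it $j$ times to $P_k$ proves (A.1).

**Step 2: solving the recursion for the earlier iterate.** Put $\sigma_k=\Gamma z_k$. By (2.4),
$$
\Sigma\Big(\frac d{dt}\Big)\begin{bmatrix}z_k\\F(\sigma_{k-1})\end{bmatrix}=\begin{bmatrix}\tilde n(z_{k-1})\\ \sigma_k\end{bmatrix},
$$
where terms with index $-1$ are zero. The maximal minors of $\Sigma(s)$ have no common root. By Bézout's identity, $\Sigma$ has a polynomial left inverse. Thus $z_k$ and $F(\sigma_{k-1})$ are fixed linear combinations of $\sigma_k$, $\tilde n(z_{k-1})$ and finitely many of their derivatives.

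Put $Z_k=1+\|z_k\|_{\mathcal I}$, $V_k=1+\|\sigma_k\|_{\mathcal I}$ and $Z_{-1}=1$. Use (A.1), the Leibniz rule and $|F(\sigma)|\ge c|\sigma|^m$. We obtain an integer $j\ge1$ and a constant $C\ge m^2$ such that, with $Y_k=(CLm^k)^j$,
$$
Z_k\le Y_k(V_k+Z_{k-1}^{m-1}),\qquad V_k^m\le Y_k(Z_{k+1}+Z_k^{m-1})\qquad(k\ge0).\tag{A.2}
$$

**Step 3: growth.** Put $\Omega_k=(2Y_{k+1})^{m+1}$. Since $C\ge m^2$, we have $\Omega_k^3\ge\Omega_{k+1}^2$. We prove by induction that
$$
Z_k\ge\Omega_k^2,\qquad Z_k\ge2Y_kZ_{k-1}^{m-1}.\tag{A.3}
$$
This holds for $k=0$ if $K$ is large. Suppose that it holds for $k$. The first inequality in (A.2) gives $V_k\ge Z_k/(2Y_k)$. The second then gives
$$
Z_{k+1}\ge\frac{2Z_k^m}{(2Y_k)^{m+1}}-Z_k^{m-1}\ge\frac{Z_k^m}{\Omega_k}.
$$
In particular $Z_{k+1}\ge\Omega_kZ_k^{m-1}\ge\Omega_k^3$, which proves (A.3) for $k+1$.

Taking logarithms and summing, we get
$$
m^{-k}\log Z_k\ge\log Z_0-\sum_{i\ge0}m^{-i-1}\log\Omega_i\ge\log Z_0-C\log(2L).
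$$
The right side is at least $\frac12\log Z_0$ if $K$ is large. ∎

### A.2. Proof of Theorem 4.2(ii)

Write $n^\tau=n^0+\tau n^W$. By the proof of part (i), $n^W$ satisfies Assumption 4 with $\tilde n=0$. Choose $M$ to work for $n^W$ and for all $n^\tau$ with $|\tau|\le\tau_0$. Theorem 3.1 then gives the lower bound for all these $\tau$.

For the system $n^0$, take $r=\kappa\phi(\rho)$, the pair $(X,T)$, and $\eta$, $L$, $\mathcal I$ as in the proof of Theorem 4.1. These choices do not use Assumption 4. Let $\xi$ and $z^*$ belong to this pair. We keep $\xi$ fixed as $\tau$ varies.

**Step 1: the exact trajectory stays small.** Since $m\ge3$, Lemma 2.1 gives $\|\mathcal Kn^W(z^*)\|_T\le Cr\eta$. For fixed $\kappa$, this tends to zero with $\rho$. By Lemma 2.1, the equation
$$
e=\mathcal K[n^\tau(z^*+e)-n^\tau(z^*)]+\tau\mathcal Kn^W(z^*)
$$
has a solution with $\|e\|_T\le Cr\eta$. Then $z^*+e$ solves the system with nonlinearity $n^\tau$. By local uniqueness, it is the exact trajectory of a pair $(X^\tau,T)$ with starting point $\xi$ and $|X^\tau|\le Cr\eta$.

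**Step 2: the leading coefficient in $\tau$.** The iterate $z_k^\tau(t)$ is a polynomial in $\tau$ of degree at most $d_k=(m^k-1)/(m-1)$. Since $\deg n^0\le m$, the coefficient $u_k$ of $\tau^{d_k}$ satisfies
$$u_0=z_0,\qquad u_{k+1}=\mathcal Kn^W(u_k).$$
So $(u_k)$ satisfies (2.4) with $n^W$ in place of $n$.

Let $(X',T')$ be the pair from Lemma 3.1, and put $\delta'=\delta(X',T')\le\varepsilon_0/3$. By (3.1), $|z_0|\le|z^*|+\delta'w_{T'}\le1$ on $[-T',\infty)$. Lemma 2.1 gives
$$
\|u_1\|_{T'}\le aM\int_{-T'}^\infty\frac{|z_0|^2}{w_{T'}}\,dt\le2\delta'+\frac{2aM\delta'^2}b\le\varepsilon_0.
$$
It then gives $\|u_{k+1}\|_{T'}\le\frac12\|u_k\|_{T'}$ for $k\ge1$. Hence $|u_k(-T')|\le1$ for all $k$. For large $\kappa$, Lemma 4.1 yields points $t_k\in\mathcal I$ with
$$|u_k(t_k)|\ge(c\eta)^{m^k/2}-1.$$

**Step 3: the exceptional set.** Apply to $z_k^\tau(t_k)$ a linear functional of norm one that attains the norm of $u_k(t_k)$. This gives a real polynomial $\pi_k(\tau)$ of degree $d_k$, with leading coefficient $|u_k(t_k)|$.

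We use Pólya's inequality [7, Chapter 5]. If $\pi$ has degree $N\ge1$ and leading coefficient $\alpha$, then $\{\tau\in\mathbb R:|\pi(\tau)|\le y\}$ has measure at most $4(y/|\alpha|)^{1/N}$.

If $(X^\tau,T)$ is reached, then $|\pi_k(\tau)|\le k$ for all large $k$. By Fatou's lemma, all such $\tau$ lie in a set of measure at most
$$
\liminf_{k\to\infty}4\big(k/|u_k(t_k)|\big)^{1/d_k}\le4(c\eta)^{-(m-1)/2}.
$$
By (4.3), this is at most $\epsilon$ when $\kappa$ is large. For every other $\tau\in[-\tau_0,\tau_0]$,
$$r^\tau_{\rm it}(\rho)\le|X^\tau|\le C\kappa^{1+\beta/b}\phi(\rho).\qquad∎$$

### A.3. Proof of Theorem 5.1

**Step 1: a criterion for divergence.** Put $\sigma_k=x_k+Sy_k$. Differentiating twice and using (2.4), we find
$$
\ddot\sigma_{k+1}=\Delta^2\sigma_{k+1}+\nabla U(\sigma_k).\tag{A.4}
$$
Also $|\nabla U(\sigma)|\ge|\sigma|^3-|\sigma|^2$.

Let $t_0,L,\mathcal I$ be as in Lemma 4.1, and put $V_k=1+\|\sigma_k\|_{\mathcal I}$. By (A.1) and (A.4),
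$$V_k^3\le\Omega_kV_{k+1},\qquad\Omega_k=C_*(\beta L3^k)^4,$$
with an absolute constant $C_*\ge81$. So $V_k\ge\Omega_k$ implies $V_{k+1}\ge\Omega_k^2\ge\Omega_{k+1}$. We conclude that
$$
\text{the iterates are unbounded on }\mathcal I\text{ if }V_j\ge C_*(\beta L3^j)^4\text{ for some }j.\tag{A.5}
$$

**Step 2: the fast component.** For a pair $(X,T)$ put $h=e^{\beta T}\xi_2$. This is the second coordinate of $\sigma_0(-T)$. Along $z(s,X)$, the second coordinate of $x$ satisfies
$$\dot x_2=-\beta x_2-\frac1{2\beta}\Big(\frac12\bar x_1^2+|\bar x|^2\bar x_2\Big).$$
By (4.1), uniformly in $\beta$,
$$
\xi=e^{-\Delta T}X+O(|X|^2e^{-T}),\qquad h=X_2-\frac{X_1^2+O(|X|^3)}{4\beta}\cdot\frac{e^{(\beta-2)T}-1}{\beta-2}.\tag{A.6}
$$

**Step 3: proof of (ii).** Take $X=((1+\epsilon)\rho,0)$, and choose $T$ with $|\xi|=\rho$. By (2.5), $T\le\log4<2$. For small $\rho_1$ we have $|\dot x_1|\le3|X|$ along the trajectory. Hence $\rho\ge(1+\epsilon)\rho(1-3T)$, and so $T\ge\epsilon/6$. By (A.6),
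$$
|h|\ge\frac{\rho^2}{8\beta^2}\big((\beta/\rho)^{C/18}-1\big).
$$
This exceeds $C_*(2\beta)^4$ if the constant $C$ in (ii) is large. Apply (A.5) with $j=0$, $t_0=0$, $L=2$ and $\mathcal I=[-T,-T+1]$. The pair is not reached.

**Step 4: reduction of (i).** Fix $\beta$ and $\kappa>0$. Consider a sequence of pairs with $|\xi|=\rho\to0$ and $|X|\le\kappa\rho^{1-2/\beta}$. By (A.6), $e^T\le(1+o(1))|X|/\rho$. So $|X|^2\theta(T)$ is bounded, and
$$
\limsup|h|\le\frac{\kappa^\beta}{4\beta(\beta-2)}.
$$
For $X=(\kappa\rho^{1-2/\beta},0)$, we have $T\to\infty$, and $|h|$ converges to the right side.

If $T$ is bounded along a subsequence, those pairs are eventually reached, by Theorem 3.1. Passing to subsequences, it therefore suffices to prove the following claim.

*If $T\to\infty$ and $h\to h_0$, then the pairs are eventually reached when $|h_0|<\beta\Pi$, and eventually not reached when $|h_0|>\beta\Pi$.*

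**Step 5: the limiting iteration.** The maps $\mathcal A$ and $n$ preserve the plane $x_1=y_1=0$, and $n$ is homogeneous of degree three there. Define
$$
\chi_0=((0,h_0),0),\qquad\chi_{k+1}=-(3^{k+1}\beta I+\mathcal A)^{-1}n(\chi_k),\qquad\hat z_k(t)=\chi_ke^{-3^k\beta(t+T)}.
$$
Then $(\hat z_k)$ satisfies (2.4), and $\|\hat z_k\|_T\le|\chi_k|$.

Let $\alpha_k$ be the $\bar x_2$-coordinate of $\chi_k$. By (A.4),
$$
\alpha_0=h_0,\qquad\alpha_{k+1}=\frac{\alpha_k^3}{\beta^2(9^{k+1}-1)}.
$$
It follows that
$$
|\alpha_k|^{3^{-k}}\to\frac{|h_0|}{\beta\Pi},\qquad|\chi_{k+1}|\le C|\alpha_k|^3.\tag{A.7}
$$

Put $e_k=z_k-z^*$. We show that, along the sequence of pairs,
$$
\|e_k-\hat z_k\|_T\to0\quad\text{for each fixed }k\ge1.\tag{A.8}
$$
All integrals below are over $[-T,\infty)$. We have $\int|z^*|\to0$, and $\|e_0\|_T$ is bounded by (3.1). The coordinates of $z_0-\hat z_0$ are $\xi_1e^{-t}$, $(h-h_0)e^{-\beta(t+T)}$ and zeros. Since $|\xi_1|e^T\le2|X|$, this gives $\int|e_0-\hat z_0|\to0$.

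Suppose that $\|e_k\|_T$ is bounded and $\int|e_k-\hat z_k|\to0$. On bounded sets,
$$
|n(z^*+e_k)-n(z^*)-n(\hat z_k)|\le C|z^*||e_k|+C(|e_k|+|\hat z_k|)|e_k-\hat z_k|.
$$
Lemma 2.1 therefore gives $\|e_{k+1}-\mathcal Kn(\hat z_k)\|_T\to0$. Moreover,
$$\hat z_{k+1}-\mathcal Kn(\hat z_k)=(e^{Bt}\hat x_{k+1}(0),0),$$
and this has norm at most $|\chi_{k+1}|e^{-2\beta T}\to0$. So (A.8) holds for $k+1$. It implies both induction hypotheses for $k+1$.

**Step 6: proof of the claim.** Suppose that $|h_0|<\beta\Pi$. By (A.7), there is $j\ge1$ with $|\chi_j|<\varepsilon_0$. By (A.8), eventually $\|e_j\|_T\le\varepsilon_0$. The pair is then reached, by (3.2).

Suppose that $|h_0|>\beta\Pi$. Lemma 3.1 gives $t_0=-T+L$, with $L$ bounded along the sequence. By (A.7), there is $j\ge1$ with $|\alpha_j|>C_*(\beta L3^j)^4$ for all these $L$. By (A.8), $|\sigma_j(-T)|\to|\alpha_j|$. So (A.5) eventually applies on $\mathcal I=[-T,-T+1]$, and the pair is not reached. This proves the claim and part (i). ∎
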